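# Beyond Serial Dictatorship: Envy in Exactly Efficient Query Protocols for Homogeneous Divisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis, Gkatzelis, Psomas and Schoepflin introduced a model of fair division in which an agent's value for each good is a non-decreasing Lipschitz function of the amount she receives. Values add across goods and are learned through cut and value queries. We ask how much ex-ante envy is unavoidable for a protocol that, with probability one, halts and returns an exactly Pareto optimal outcome. Their paper states that no envy is needed. We show that this statement is false, and we determine the answer.

Scale each agent's total value to at most $1$. With at least two agents and two goods, the best possible guarantee on envy is exactly $1/2$, even for concave valuations. With one good, zero envy remains impossible, already for two agents, but every $\epsilon>0$ is attainable. For two agents this takes $\Theta(\log(1/\epsilon))$ queries. For $n$ agents, $O(n/\epsilon)+\mathrm{poly}(n,\log(1/\epsilon))$ queries and time polynomial in $n$ and $1/\epsilon$ suffice.

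## 1 Introduction

When people divide energy, bandwidth or shares of a company, they care about how much they receive, and their values need not be proportional to that amount. An extra unit may be decisive near a threshold and useless once a need is met. Caragiannis et al. [1] model this by giving each agent an arbitrary monotone function for each good. As in cake cutting, a protocol learns about these functions by asking for the value of an amount, or for the least amount that has a given value.

Most of their paper concerns *ex-ante* efficiency, which they show can only be approximated with a bounded number of queries. A more modest requirement is *ex-post* efficiency: once the lottery has been drawn, no reallocation should help one agent without hurting another. This can be guaranteed exactly. Let the agents arrive in random order, and let each take the least amount of every good that is worth as much to her as all that remains. Theorem 3 of [1] asserts that this lottery is also ex-ante envy-free.

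It is not, as a two-agent example in Section 3 shows. One might expect a better protocol to repair the theorem. In the assignment problem, random serial dictatorship has the same defect, and the probabilistic serial rule removes it [5]. Here, however, a protocol may return only outcomes that are efficient for all valuations consistent with the answers it has seen. Such outcomes can be scarce, which leads to our question: *how much envy does exact efficiency force on a query protocol?*

### 1.1 Results and Techniques

We allow protocols to be randomized and to use any finite number of queries. We measure ex-ante envy additively, with each agent's total value at most $1$.

In Section 3, we show that random serial dictatorship has envy at most $1/2$, and that it can have exactly this much.

In Section 4, we prove two lower bounds for protocols whose outcomes are exactly Pareto optimal. With two agents and two goods, none can guarantee envy below $1/2$, even for concave valuations. Random serial dictatorship is therefore optimal in the worst case, and extra queries do not help. With two agents and one good, none can guarantee zero envy, and $q$ expected queries leave worst-case envy at least $25^{-q}/500$. Each bound refutes the statement of [1, Theorem 3]. Neither concerns the other theorems of that paper.

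In Section 5, we show that with one good, exact efficiency is compatible with any positive envy $\epsilon$. For two agents, a bisection procedure uses $O(\log(1/\epsilon))$ queries and one fair coin, matching the lower bound. For $n$ agents, a circulation argument gives a polynomial-time protocol with $O(n/\epsilon)+\mathrm{poly}(n,\log(1/\epsilon))$ queries. We do not determine the optimal number of queries for $n\ge3$.

In Section 6, we show that the obstruction disappears for goods that come in finitely many units with explicitly listed values, and we pose some open problems.

### 1.2 Related Work

**Finite protocols.** Envy-free cake cutting is now known to admit a polynomial-query protocol [3]. Other requirements cannot be met by any finite protocol, including connected envy-free division among three agents [18], equitability [16], and Pareto optimality [14]. Brânzei and Nisan [6] prove logarithmic lower bounds for several approximate problems. We borrow from this literature the idea of hiding a solution in intervals that the queries have not explored. In our setting, efficiency and envy-freeness are each easy to obtain, and only their combination is impossible.

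**Envy-free and efficient lotteries.** Cole and Tao [8] prove that ex-ante envy-free and Pareto optimal lotteries exist for finite outcome sets that are closed under exchanging bundles. Finding one is in PPAD for explicitly listed partitions [7], and is PPAD-hard for matching markets [19]. Aziz et al. [4] study deterministic allocations of divisible goods with non-linear valuations, and show that deciding whether an envy-free and Pareto optimal one exists is NP-hard. These results do not address what cut and value queries can certify.

**Techniques.** Random serial dictatorship [2] is known to be envy-free up to a factor of $2$ in the assignment setting (see [9]), and Proposition 1 adapts that fact. Lemma 6 uses the stationary-distribution argument for correlated equilibria [12] and its algorithmic form, the "ellipsoid against hope" [13, 15]. We combine these with the standard fact that a welfare maximizer has no cycle of positive total envy [11].

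## 2 Preliminaries

There are $n$ agents and $m$ goods. An *outcome* $x$ gives agent $i$ an amount $x_{ik}\ge0$ of good $k$, with $\sum_i x_{ik}\le1$. Her value for the bundle $x_j$ is $u_i(x_j)=\sum_k f_{ik}(x_{jk})$. Each $f_{ik}$ is non-decreasing and Lipschitz, with $f_{ik}(0)=0$ and $\sum_k f_{ik}(1)\le1$. When $m=1$ we drop the index $k$.

An outcome is *Pareto optimal* if no outcome is at least as good for every agent and better for one. The *envy* of a lottery is
$$\max_{i,j}\ \mathbb E\,[u_i(x_j)-u_i(x_i)].$$
The lottery is *ex-ante envy-free* if its envy is zero. For two agents, the *total envy* of an outcome is $u_1(x_2)-u_1(x_1)+u_2(x_1)-u_2(x_2)$. The envy of a lottery is at least half of its expected total envy.

The query $\mathrm{Value}(f,z)$ returns $f(z)$. For $0\le v\le f(1)$, the query $\mathrm{Cut}(f,v)$ returns the least $z$ with $f(z)=v$. In both cases we call $z$ the *point* of the query. To *trim* an amount $z$ is to replace it by $\mathrm{Cut}(f,\mathrm{Value}(f,z))$.

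A *protocol* is an adaptive, possibly randomized, measurable procedure that asks queries and, on each instance, halts with probability one and returns an outcome. Its lottery is the distribution of this outcome. This includes procedures that first compute a lottery and then sample from it. A protocol is *efficient* on a class of instances if, on each of them, its outcome is Pareto optimal with probability one.

Our lower bounds extend to larger $n$ and $m$ by adding agents who value nothing and goods that nobody values.

## 3 Moving Beyond Serial Dictatorship

Random serial dictatorship orders the agents uniformly at random. Each agent in turn is offered what remains of every good, and takes the trimmed amounts.

Consider one good with $f_1(z)=\min(2z,1)$ and $f_2(z)=z$. If agent 1 comes first, the outcome is $(1/2,1/2)$. Otherwise it is $(0,1)$. Agent 1 has expected utility $1/2$, but she always values the other bundle at $1$, so her envy is $1/2$. The proof in [1] relies on the agents having equal chances at each position. This does not suffice, because what an agent finds on arrival depends on who came before her.

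The example is the worst possible.

**Proposition 1.** *Random serial dictatorship is efficient, uses $2nm$ queries, and has envy at most $1/2$. Moreover, $\mathbb E\,u_i(x_j)\le2\,\mathbb E\,u_i(x_i)$ for all $i,j$.*

*Proof.* Suppose that $y$ is at least as good as the returned outcome $x$ for everyone. Assume inductively that each agent before $i$ holds at least as much of every good in $y$ as in $x$. Then $y_{ik}$ is at most the amount of good $k$ offered to $i$. To match her utility in $x$, she must obtain the full offered value of every good. Hence $y_{ik}\ge x_{ik}$ for all $k$, and her utility is unchanged. So $x$ is Pareto optimal.

Fix $i\ne j$, and let $A=\mathbb E[u_i(x_i)\mathbf 1\{i\text{ precedes }j\}]\le1/2$. If $i$ precedes $j$, then $u_i(x_j)\le u_i(x_i)$. If $j$ precedes $i$, then $u_i(x_j)$ is at most the utility of $i$ in the order with $i$ and $j$ exchanged. Thus $\mathbb E\,u_i(x_j)\le2A$, while $\mathbb E\,u_i(x_i)\ge A$. ∎

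## 4 Query Complexity

### 4.1 Several goods

**Theorem 2.** *Consider any protocol that is efficient for two agents and two goods with concave, $3$-Lipschitz valuations. For every $\eta\in(0,1/4)$, there is such an instance on which its envy is at least $1/2-\eta$. On this instance, some agent values the other's lottery at least $2-3\eta$ times as much as her own.*

The idea is that each agent needs half of her favorite good and has a slight interest in all of the other. Splitting both goods equally is then envy-free and Pareto optimal. But finitely many queries cannot rule out that an agent's marginal value almost vanishes just before her need is met, in which case a small trade helps both agents. The only outcomes that survive this possibility are the two serial dictatorships.

*Proof of Theorem 2.* Let $g(z)=3z-2z^2$ on $[0,1/2]$ and $g(z)=1$ on $[1/2,1]$. On $[0,1/2]$ its slope lies in $[1,3]$. The instance $\mathcal I$ has goods $a,b$ and valuations
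$$f_{1a}=f_{2b}=(1-\eta)g,\qquad f_{1b}(z)=f_{2a}(z)=\eta z .$$

For $k\ge3$, define $g_k$ to agree with $g$ outside $(1/2-1/k,\,1/2)$. Inside this interval, let it be the minimum of two lines: the tangent to $g$ at $1/2-1/k$, and the line of slope $\eta^2/5$ through $(1/2,1)$. Then $g_k$ is concave, $3$-Lipschitz, and strictly increasing on $[0,1/2]$. Its slope just below $1/2$ is $\eta^2/5$. Let $\mathcal I_k$ be the instance with $g_k$ in place of $g$.

A Pareto optimal outcome of $\mathcal I$ allocates both goods fully, and has $s=x_{1a}\le1/2$ and $t=x_{2b}\le1/2$. The two utilities are
$$(1-\eta)g(s)+\eta(1-t)\qquad\text{and}\qquad(1-\eta)g(t)+\eta(1-s).$$
If $s,t<1/2$, raising both by the same small amount helps both agents. Hence $\max(s,t)=1/2$.

Suppose that $s=1/2$ and $t>0$. In $\mathcal I_k$, lower $t$ by a sufficiently small $\delta$ and lower $s$ by $4\delta/\eta$. Agent 1 gains at least $\eta\delta-4\eta\delta/5>0$, and agent 2 gains at least $4\delta-3\delta>0$. The case $t=1/2$, $s>0$ is symmetric. So an outcome that is Pareto optimal in both $\mathcal I$ and some $\mathcal I_k$ has
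$$(s,t)\in\{(1/2,0),\ (0,1/2)\}.\tag{1}$$

There are only countably many instances here. For almost every random seed, the protocol therefore halts with a Pareto optimal outcome on all of them. Fix such a seed. The run on $\mathcal I$ has finitely many query points, so for large $k$ none lies in $(1/2-1/k,\,1/2)$. The run on $\mathcal I_k$ then receives the same answers and returns the same outcome. Thus the outcome on $\mathcal I$ satisfies (1) with probability one.

At $(s,t)=(1/2,0)$, the agents value their own bundles at $1$ and $\eta/2$. They value each other's bundles at $1-\eta$ and $1-\eta/2$. The other outcome is symmetric. In both, the values for own bundles sum to $1+\eta/2$, and the values for the other's bundle sum to $2-3\eta/2$. The difference of these sums is $1-2\eta$ and their ratio is at least $2-3\eta$, which proves both claims. ∎

### 4.2 One good

With one good there are no trades to overlook, and Pareto optimality is easy to verify. The difficulty is now to locate the right outcome.

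**Theorem 3.** *Consider any protocol that is efficient for two agents and one good with $5$-Lipschitz valuations. On some such instance it has positive envy, although that instance has an ex-ante envy-free lottery over Pareto optimal outcomes. If it asks at most $q$ queries in expectation on every such instance, then its envy on one of them is at least $25^{-q}/500$.*

We first describe the plan. We design the sum of utilities as a function of agent 1's share, in such a way that Pareto optimal outcomes occur only at its peaks. At every peak except the two highest, exchanging the bundles increases the sum, so the total envy is positive. The two highest peaks are specified by an infinite sequence of random digits, and each query uncovers at most two digits on average.

*Proof of Theorem 3.*

**The instance.** Draw digits $\sigma_1,\sigma_2,\ldots$ independently and uniformly from $\{2,4\}$. Let $I_0=[0,1/2]$, and let $I_{k+1}$ be the second or fourth fifth of $I_k$, according to $\sigma_{k+1}$. These closed intervals shrink to a point $z^*$. The set $I_k\setminus I_{k+1}$ consists of two *ramps of level $k$*. Writing $\eta_k=5^{-k}/50$, the short ramp has length $5\eta_k$ and the long ramp has length $15\eta_k$.

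We define a function $W$ on $[0,1]$. Divide each ramp into five equal segments, and number their endpoints $0,\ldots,5$, moving inward toward $I_{k+1}$. Put $c=1$ on the short ramp and $c=11$ on the long ramp. At an endpoint $z$, set $W(z)$ and $W(1-z)$ to $8\sum_{j<k}\eta_j$ plus $\eta_k$ times the entry below.

| Endpoint | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $W(z)$ | $0$ | $2$ | $2-c$ | $6$ | $7$ | $8$ |
| $W(1-z)$ | $0$ | $3$ | $4$ | $5$ | $5-c$ | $8$ |

Interpolate linearly, and set $W(z^*)=W(1-z^*)=8\sum_j\eta_j$. Then $W$ is $5$-Lipschitz, every segment has nonzero slope, and $W$ attains its maximum exactly at $z^*$ and $1-z^*$.

Read inward, either row has total ascent $8+c$ and total descent $c$. Read from left to right, the two ramps of level $k$ thus have combined ascent $20\eta_k$ and combined descent $20\eta_k$, and so do their mirror images. Summing over levels, we obtain:
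$$\text{on each of }I_k\text{ and }1-I_k,\text{ the ascent and the descent of }W\text{ both equal }25\eta_k.\tag{2}$$

Let $f_1(z)$ be the total ascent of $W$ on $[0,z]$, and let $f_2(z)$ be its total descent on $[1-z,1]$. Both functions are non-decreasing and $5$-Lipschitz. By (2), $f_1(1)=f_2(1)=1$, and hence
$$f_1(z)+f_2(1-z)=1+W(z).$$
The total envy of the outcome $(z,1-z)$ is therefore $W(1-z)-W(z)$.

**The Pareto optimal outcomes.** The outcomes with $z=z^*$ and $z=1-z^*$ maximize the sum of utilities, so they are Pareto optimal. A fair coin between them is ex-ante envy-free.

If $x_1+x_2<1$, then $W$ is not constant on $[x_1,1-x_2]$, so one of the agents gains by taking the remainder. A Pareto optimal outcome thus has the form $(z,1-z)$. If $W$ strictly increases as we move away from $z$ in some direction, that move helps one agent at no cost to the other. So any $z\notin\{z^*,1-z^*\}$ that gives a Pareto optimal outcome is a local maximum of $W$.

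These local maxima are endpoint 1 in the first row and endpoint 3 in the second. In both cases the entry in the other row is larger by one. Hence the outcome at a local maximum of level $k$ has total envy $\eta_k$.

**What a query reveals.** Call a query *$k$-deep* if its point lies in $(a,b]$, where $[a,b]$ is $I_k$ or $1-I_k$. For $\mathrm{Cut}(f_i,v)$, this means that $f_i(a)<v\le f_i(b)$. By (2), the first $k$ digits determine both valuations outside the interiors of these two intervals. They therefore determine whether a query is $k$-deep, and in which interval. If it is not $k$-deep, they also determine its answer.

Given these digits, a $k$-deep query is $(k+1)$-deep for at most one choice of $\sigma_{k+1}$. For a value query, this holds because the two possible subintervals of $[a,b]$ are disjoint. For a cut query, $f_i$ increases by $(8+c)\eta_k$ on the ramp that starts at $a$, and then by $25\eta_{k+1}=5\eta_k$ on the subinterval. The two possible ranges of $v-f_i(a)$ are thus $(9\eta_k,14\eta_k]$ and $(19\eta_k,24\eta_k]$, which are also disjoint.

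**The bound.** Run the protocol, and append a value query at the amount that it gives to agent 1. Expose the digits only as needed: when $k$ digits are known and the current query is $k$-deep, expose one more. Each exposure settles the query with conditional probability at least $1/2$. So the total number $N$ of exposed digits is finite with probability one. Under the bound on expected queries, $\mathbb E N\le2(q+1)$.

The appended query is not $N$-deep. The returned outcome is therefore at a local maximum of level at most $N-1$, and its total envy is at least $\eta_{N-1}=5^{-N}/10$. This has positive expectation, which proves the first claim. For the second, Jensen's inequality gives
$$\mathbb E\,[5^{-N}/10]\ \ge\ 25^{-q}/250 .$$
For some choice of the digits, the envy is at least half of this. ∎

## 5 Efficient and Almost Envy-Free Lotteries

Throughout this section there is one good, and $\epsilon\in(0,1/2]$. Our protocols do not need to know a Lipschitz constant.

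### 5.1 Two agents: A window-based approach

For $z\in[0,1]$, let $\langle i,z\rangle$ be the outcome in which agent $i$ gets $z$ and the other agent gets $1-z$. A fair coin between $\langle1,z\rangle$ and $\langle2,z\rangle$ is envy-free, but these outcomes may be inefficient. Improving them separately can move them far apart and create envy. We prevent this by maintaining an interval inside which both can be made efficient.

**Theorem 4.** *For two agents and one good, there is an efficient protocol with envy at most $\epsilon$ that asks $O(\log(1/\epsilon))$ queries and then tosses one fair coin.*

*Proof.* The outcome $\langle i,z\rangle$ has the utility pair
$$G_i(z)=f_i(z),\qquad H_i(z)=f_{3-i}(1-z).$$
Given a window $J=[\ell,r]$, call $z\in J$ *$i$-maximal* if no point of $J$ has a pair $(G_i,H_i)$ that Pareto dominates that of $z$. Call $J$ *safe* if, for both $i$, the outcome $\langle i,z\rangle$ is Pareto optimal whenever $z$ is $i$-maximal. The window $[0,1]$ is safe.

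Let $z_i^-$ be the least point of $J$ at which $G_i$ equals $G_i(z)$. Let $z_i^+$ be the greatest point of $J$ at which $H_i$ equals $H_i(z)$. Both are found by trimming and clipping to $J$. The points of $J$ that weakly dominate $z$ are exactly those in $[z_i^-,z_i^+]$. Thus $z$ fails to be $i$-maximal precisely when
$$G_i(z_i^+)>G_i(z)\qquad\text{or}\qquad H_i(z_i^-)>H_i(z).\tag{3}$$
Call $z$ *$i$-forward* if $z_i^+$ is $i$-maximal, and *$i$-backward* if $z_i^-$ is $i$-maximal. These properties can be tested with $O(1)$ queries. We need two facts about them.

**(a)** *Every $z\in J$ is $i$-forward or $i$-backward. It is $i$-forward if $z=z_i^-$, and $i$-backward if $z=z_i^+$.*

If $z$ is $i$-maximal, then $z_i^-$ and $z_i^+$ have the same pair as $z$, so $z$ has both properties. If the first inequality in (3) holds, then every point that weakly dominates $z_i^+$ lies in $(z,z_i^+]$. There $H_i$ is constant and $G_i\le G_i(z_i^+)$, so $z$ is $i$-forward. Symmetrically, the second inequality makes $z$ $i$-backward. Finally, $z=z_i^-$ excludes the second inequality, and $z=z_i^+$ excludes the first.

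**(b)** *Let $J$ be safe. If $z$ is forward for both agents, then $[z,r]$ is safe. If $z$ is backward for both, then $[\ell,z]$ is safe.*

Suppose that $y$ is $i$-maximal in $[z,r]$ but is dominated by some $y'\in[\ell,z)$. Then $G_i$ is constant on $[y',y]$. So $z$, and hence $z_i^+$, weakly dominates $y$. Since $z_i^+\in[z,r]$, it has the same pair as $y$. Then $y'$ dominates $z_i^+$, which contradicts that $z$ is $i$-forward. The second statement is symmetric.

**The protocol.** Start with $J=[0,1]$. While one of $G_1,G_2,H_1,H_2$ varies by more than $\epsilon$ on $J$, use a cut query to find $t\in J$ at which that function equals the average of its endpoint values. If $t$ is forward for both agents, continue with $[t,r]$. If it is backward for both, continue with $[\ell,t]$.

Otherwise, by (a), we may name the agents so that $t$ is 1-forward and 2-backward. Put $p=t_1^+$ and $p'=t_2^-$, so that $p'\le t\le p$. Every point of $[t,p]$ is 1-forward, and every point of $[p',t]$ is 2-backward. Apply the first of the following cases that holds.

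1. If $G_2(p)>G_2(t)$, then $z=p_2^-$ lies in $(t,p]$. By (a), it is forward for both agents. Continue with $[z,r]$.
2. If $H_1(p')>H_1(t)$, then $z=(p')_1^+$ lies in $[p',t)$. By (a), it is backward for both agents. Continue with $[\ell,z]$.
3. Otherwise, $f_2(p)=f_2(p')$ and $f_2(1-p)=f_2(1-p')$. Stop, and toss a coin between the Pareto optimal outcomes $\langle1,p\rangle$ and $\langle2,p'\rangle$.

In the third case, agent 1 receives $p$ or $1-p'$, and agent 2 receives $p'$ or $1-p$. Agent 1 has no envy because $p\ge p'$, and agent 2 is indifferent between the two lotteries.

Every iteration that continues keeps the window safe, by (b), and at least halves the variation of the chosen function. After at most $4\lceil\log_2(1/\epsilon)\rceil$ iterations, all four variations are at most $\epsilon$. By (a), the left endpoint $\ell$ is forward for both agents. A coin toss between $\langle1,\ell_1^+\rangle$ and $\langle2,\ell_2^+\rangle$ then returns a Pareto optimal outcome and has envy at most $\epsilon$. ∎

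### 5.2 Many agents: A circulation-based approach

We first show how to make any outcome efficient. This is the step that requires a single good.

**Lemma 5.** *With one good, $4n$ queries turn any outcome into a Pareto optimal outcome that is at least as good for every agent.*

*Proof.* Trim every share. Then, for each agent in turn, add all of the unallocated good to her share and trim it again. No share shrinks during this second pass. At the end every share is trimmed, and no agent would gain from receiving the final remainder. An outcome that is at least as good for everyone must give each agent at least her current share. It therefore adds at most the remainder to any share, and helps nobody. ∎

Handing out the remainder can create envy, so we will choose the probabilities only after the outcomes have been made efficient. The next lemma allows this. In it, $M_{ij}(x)$ plays the role of the envy of $i$ toward $j$.

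**Lemma 6.** *Associate with each outcome $x$ integers $M_{ij}(x)\in[-B,B]$, for $i\ne j$. Suppose that an oracle, given positive rational weights $w$, returns an outcome $x$ and its matrix $M(x)$ such that*
$$\sum_{(i,j)\in C}w_iM_{ij}(x)\le0\quad\text{for every directed cycle }C\text{ of agents}.\tag{4}$$
*Then, with $\mathrm{poly}(n,\log B)$ time and oracle calls, we can find a lottery over returned outcomes with $\mathbb E\,M_{ij}(x)\le0$ for all $i\ne j$.*

*Proof.* Let $\lambda_{ij}>0$ be rational, for $i\ne j$. The Markov chain with transition rates $\lambda_{ij}$ has a positive stationary distribution $\pi$, which we find by solving a linear system. Stationarity says that $(\pi_i\lambda_{ij})$ is a circulation, so it is a nonnegative combination of directed cycles. Calling the oracle with $w_i=1/\pi_i$ and applying (4) gives
$$\langle\lambda,M(x)\rangle=\sum_{i\ne j}(\pi_i\lambda_{ij})\,w_iM_{ij}(x)\le0.\tag{5}$$

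Now consider the following system in $\lambda$:
$$\lambda_{ij}\ge1\ \ (i\ne j),\qquad\langle\lambda,M(x)\rangle\ge1\ \ \text{for every }x\text{ that the oracle can return}.$$
It has finitely many distinct inequalities. By (5), we can produce a violated one for every rational $\lambda$. Given such a separation oracle, the ellipsoid method decides emptiness in time polynomial in the dimension and the bit length of one inequality [10, Theorem 6.4.1]. It thus declares the system infeasible after seeing a set $X$ of $\mathrm{poly}(n,\log B)$ outcomes. The same run is valid for the subsystem that uses only $X$, so this subsystem is infeasible too.

If no lottery over $X$ had the required property, the minimax theorem would give $\lambda\ge0$ with $\langle\lambda,M(x)\rangle>0$ for all $x\in X$. Perturbing $\lambda$ to be positive and scaling it up would solve the subsystem, a contradiction. So the lottery exists, and a linear program over $X$ finds it. ∎

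**Theorem 7.** *For $n$ agents and one good, there is an efficient protocol with envy at most $\epsilon$ that asks $O(n/\epsilon)+\mathrm{poly}(n,\log(1/\epsilon))$ queries. It runs in time $\mathrm{poly}(n,1/\epsilon)$, counting arithmetic on query answers at unit cost.*

*Proof.* Let $K=\lceil2/\epsilon\rceil$. Ask each agent for $f_i(1)$, and for $\mathrm{Cut}(f_i,k/K)$ at every integer $1\le k\le Kf_i(1)$. The answers determine the function $\hat f_i=\lfloor Kf_i\rfloor$ everywhere. Define
$$M_{ij}(x)=\hat f_i(x_j)-\hat f_i(x_i)-1 .$$
Since $K(f_i(x_j)-f_i(x_i))\le M_{ij}(x)+2$, the lottery of Lemma 6 has envy at most $2/K\le\epsilon$. It remains to implement the oracle with Pareto optimal outcomes and $O(n)$ queries per call.

Given $w$, let $d_i$ be the integer power of two with $d_i\le w_i<2d_i$. Define the score
$$s_i(z)=d_i\lfloor w_i\hat f_i(z)/d_i\rfloor .$$
Compute an outcome that maximizes $\sum_i s_i(x_i)$, as described below, and apply Lemma 5 to it. Each score is a non-decreasing function of the agent's true value. So the resulting Pareto optimal outcome $x$ still maximizes the total score, and passing its shares around a cycle cannot increase that total. Moreover, $w_i\hat f_i-w_i\le s_i\le w_i\hat f_i$, so
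$$w_iM_{ij}(x)\le s_i(x_j)-s_i(x_i).$$
Summing around a cycle proves (4).

The maximization needs no further queries, because we may restrict each agent to $0$ and her cut points. Process the agents in non-increasing order of $d_i$. For each total score attained so far, store a feasible partial outcome that uses the least amount of the good. After agent $i$, all totals are multiples of $d_i$, and the later agents can add at most $2nKd_i$. Discard every total that is more than $2nKd_i$ below the best one, since no extension of it can be optimal. At most $2nK+1$ entries survive each stage, so this dynamic program runs in polynomial time. ∎

## 6 Additional Observations and Future Work

The combination sought in [1, Theorem 3] can be obtained exactly when the goods come in finitely many units. Existence in this case follows from [8], and Lemma 6 supplies an algorithm.

**Theorem 8.** *Suppose that each of $m$ goods consists of $K$ indivisible units, and that each agent's values for all numbers of units are given as rationals and add across goods. Then an ex-ante envy-free lottery over outcomes that are Pareto optimal among allocations of whole units can be computed in polynomial time.*

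*Proof.* Scale the values to integers, and let $M_{ij}(x)=u_i(x_j)-u_i(x_i)$. Given positive weights $w$, maximize $\sum_iw_iu_i(x_i)$ one good at a time, by finding a longest path in the acyclic flow graph of [1, Section 5.2]. The maximizer is Pareto optimal. It satisfies (4), since passing bundles around a cycle is feasible. Now apply Lemma 6. ∎

The valuations in Theorem 3 have infinitely many linear pieces, but finitely many pieces already rule out any uniform bound on queries. Stop the construction after $k$ digits, and complete $W$ on $I_k$ and $1-I_k$ with symmetric tents of height $25\eta_k$. Property (2) is preserved up to level $k$, and the valuations have $O(k)$ pieces. An efficient protocol with zero envy must return the apex of a tent, which exposes all $k$ digits. On some such instance it therefore needs at least $k/2-1$ expected queries.

For concave valuations, the contrast between one good and two is sharper still. With one good, let $D_i=\mathrm{Cut}(f_i,f_i(1))$. The uniform rule [17] gives agent $i$ the amount $\min(D_i,z)$, with $z$ chosen so that the total is $\min(1,\sum_iD_i)$. This outcome is envy-free and Pareto optimal, and it takes $2n$ queries. By Theorem 2, a second good raises the optimal guarantee from $0$ to $1/2$.

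Two questions remain open. For one good and a fixed number $n\ge3$ of agents, the query complexity lies between $\Omega(\log(1/\epsilon))$ and $O(1/\epsilon)$. Is it polylogarithmic? For several goods, the proof of Theorem 2 hides a marginal value. How much envy is unavoidable if protocols may also ask for one-sided derivatives?

## 7 Conclusion

We determined how much ex-ante envy is unavoidable for cut-and-value protocols that return exactly Pareto optimal allocations of homogeneous divisible goods. With at least two agents and two goods, the optimal guarantee is half of an agent's total value, and random serial dictatorship attains it. With one good, envy can be made arbitrarily small but cannot always be eliminated. For two agents and one good, the best guarantee decreases exponentially with the number of queries.
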